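# When Does Mean Drift Decide the Stability of Traffic Routing with Non-compliant Drivers?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang, Jin and Ozbay state that two parallel links with infinite buffers, random demand and random driver compliance are stable if and only if both links have negative mean drift at some common state. This theorem cannot be proved at full strength, because both implications have counterexamples within its assumptions. For continuous monotone routing and mean compliance, we give a short elementary proof under one added condition: the share of traffic entering an infinitely congested link does not depend on the density of the other link. Logit routing with positive weights and state-independent compliance satisfies this condition. The condition is sharp: whenever it fails, the criterion is wrong for some sending flows and demand distribution. Without the condition, the criterion still gives the throughput in the limit of small time steps.

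## I. INTRODUCTION

### A. Motivation

Route guidance relieves a congested road only if enough drivers follow it. Tang, Jin and Ozbay [1] model this effect by a Markov chain on two parallel links. Their main result, [1, Theorem 1], reduces stability without spillback to two inequalities between mean inflows and outflows. Its proof combines irreducibility, a Lyapunov function on four regions, and a transience criterion.

The inequalities involve only means. However, while one link is heavily congested, the density of the other keeps fluctuating. A nonlinear routing policy can turn these fluctuations into a lasting gain or loss of flow. We identify the policies for which the criterion is always correct, and for them we prove it from first principles.

### B. Related work

The closest work is [1]. We refer throughout to its arXiv version, and we know of no other proof or correction of its Theorem 1. The follow-up [2] treats routes with finite buffers.

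A threshold criterion of the same type appears in Xie and Jin [3], for a model with continuous trajectories. Our Lyapunov function is a smoothed form of the one in [3] and [1]. Piecewise linear test functions and their smoothing are standard for queueing networks [4]. So are the negative-drift argument for stability [5] and the use of non-negative drift to exclude it [6].

Jin and Amin [7] obtain a necessary condition from the limiting inflow into a long queue, and our necessity argument uses the same idea. Our three capacity inequalities parallel those for join-the-shortest-queue systems with dedicated traffic [8]. For coupled queues, stability is known to depend on averages over the stationary law of the unsaturated queues [9]. Our counterexamples exploit this mechanism.

### C. Our contributions

We consider two questions.

1. For which routing and compliance models is the criterion of [1] correct, and how simply can it be proved?
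2. What remains true for the other models?

We take routing and mean compliance to be continuous and monotone. Theorem 1 proves the criterion under the saturation condition (S) below, for every admissible step size and including the critical case. Sufficiency rests on one convex-combination inequality. Necessity rests on a non-decreasing expectation and the connectedness of a planar set. No irreducibility, recurrence or transience theorem is used.

Theorem 1 is narrower than the statement in [1]. Theorem 2 shows that this is unavoidable: that statement fails in both directions, and no weaker condition on routing and compliance alone can replace (S). Theorem 3 drops (S) and recovers the criterion for sufficiently small step sizes, except at the critical demand.

Section II sets up the model. Sections III and IV treat the network with and without (S), and Section V concludes.

## II. MODELING AND FORMULATION

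Link 1 is the major link and link 2 the minor link. When $i$ denotes one link, $j$ denotes the other. We write $|\cdot|$ for the 1-norm, $z_+=\max\{z,0\}$, and $\Delta Y(t)=Y(t+1)-Y(t)$.

The densities $X(t)\in\mathbb R_{\ge0}^2$ obey

$$
\begin{gathered}
\Delta X_i(t)=h\big(q_i(t)-f_i(X_i(t))\big),\\
q_2(t)=\beta(X(t))\,C(t)\,D(t),\qquad q_1(t)=D(t)-q_2(t).
\end{gathered}\tag{1}
$$

Here $h>0$ is the time step divided by the link length, and $\beta(x)\in[0,1]$ is the proportion of drivers advised to take link 2.

The Markov chain is $\Phi(t)=(X(t),D(t),C(t))$. Given its history up to time $t$, the demand $D(t+1)$ and the compliance rate $C(t+1)$ are independent, with laws $\Gamma^d$ and $\Gamma^c_{X(t)}$. The law $\Gamma^d$ has mean $\alpha$ and is carried by a compact set $\mathcal D\subset\mathbb R_{\ge0}$. The law $\Gamma^c_x$ has mean $m(x)$ and is carried by $[0,1]$.

**Assumption 1 (Sending flows).** Each $f_i$ is Lipschitz and non-decreasing, with $f_i(0)=0$ and $Q_i:=\sup f_i<\infty$. The step size is admissible, meaning that (1) keeps densities non-negative.

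Admissibility is implicit in [1]. It holds if $hf_i(u)\le u$ for all $u$, and hence for all small $h$.

**Assumption 2 (Routing and compliance).** The functions $\beta$ and $m$ are continuous, non-decreasing in $x_1$, and non-increasing in $x_2$.

In [1], monotonicity is expressed through the signs of derivatives. We read this as ordinary monotonicity, as the proof there does, and we take $m$ to be continuous. The remaining hypotheses of [1] are listed next. Our positive results do not need them, and our counterexamples satisfy them.

**Assumption 3 (Remaining hypotheses of [1]).**

- 3.1. $\alpha<Q_1+Q_2$.
- 3.2. The laws $\Gamma^c_x$ have lower semi-continuous densities and a common support $\mathcal C$.
- 3.3. For some constant inputs $c\in\mathcal C$ and $d\in\mathcal D$, the trajectories of (1) converge to a finite point.

Since $C$ and $D$ are bounded, the stability notion of [1] takes the following form.

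**Definition 1 (Stability).** The chain is *stable* if a single constant $Z<\infty$ satisfies

$$
\limsup_{t\to\infty}\frac1t\sum_{\tau=0}^t\mathbb E|X(\tau)|\le Z \tag{2}
$$

for every initial state. Otherwise it is *unstable*.

Define the mean share of demand entering each link, with that link's own density as the first argument:

$$
s_1(u,v)=1-\beta(u,v)m(u,v),\qquad s_2(u,v)=\beta(v,u)m(v,u). \tag{3}
$$

Put $g_i(x)=\alpha s_i(x_i,x_j)-f_i(x_i)$, so that $g_1(x)+g_2(x)=\alpha-f_1(x_1)-f_2(x_2)$. Theorem 1 of [1] asserts that stability is equivalent to

$$
g_1(\theta)<0\ \text{ and }\ g_2(\theta)<0\quad\text{for some }\theta\in\mathbb R_{\ge0}^2. \tag{T}
$$

Each $s_i(u,v)$ is non-increasing in $u$ and non-decreasing in $v$. Therefore

$$
\sigma_i(v):=\lim_{u\to\infty}s_i(u,v)=\inf_u s_i(u,v) \tag{4}
$$

exists and is non-decreasing. Our *saturation condition* is

$$
\sigma_1\text{ and }\sigma_2\text{ are constant functions.} \tag{S}
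$$

For example, (S) holds if each of $\beta$ and $m$ is a function of some weighted difference $\nu_1x_1-\nu_2x_2$ with $\nu_1,\nu_2>0$. Constant functions are included.

We now record the properties of (1) that the proofs use. With $B=\max\{\max\mathcal D,Q_1,Q_2\}$, we have

$$
|\Delta X_i(t)|\le b:=hB.
$$

For $t\ge1$, let $\mathbb E_t$ denote expectation given $\Phi(0),\dots,\Phi(t-1)$. This history determines $X(t)$. Put $d_i(t)=\mathbb E_t[\Delta X_i(t)]/h$. Conservation of flow gives

$$
d_1(t)+d_2(t)=\alpha-f_1(X_1(t))-f_2(X_2(t)). \tag{5}
$$

Moreover, $\mathbb E_t[q_2(t)]=\alpha\beta(X(t))m(X(t-1))$. Applying monotonicity to each factor gives

$$
d_i(t)\le\alpha s_i(u,v)-f_i(u)\quad\text{if }X_i\ge u,\ X_j\le v\text{ at times }t-1\text{ and }t, \tag{6a}
$$

$$
d_i(t)\ge\alpha\sigma_i(v)-Q_i\quad\text{if }X_j\ge v\text{ at times }t-1\text{ and }t. \tag{6b}
$$

The drift computations in [1] use $m(X(t))$ in place of $m(X(t-1))$. Relations (5)–(6) and all our results hold under that convention too.

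Finally, we need a standard estimate, whose short proof is in the Appendix.

**Lemma 1.** *For $t\ge t_0\ge1$, let $L(t)\ge0$ be determined by $\Phi(0),\dots,\Phi(t-1)$, with $L(t_0)$ bounded. Let $K,R,\gamma>0$. Suppose that $|\Delta L(t)|\le K$, and that $\mathbb E_t[\Delta L(t)]\le-\gamma$ whenever $L(t)\ge R$. Then*

$$
\limsup_{t\to\infty}\frac1t\sum_{\tau=t_0}^t\mathbb E L(\tau)\le\frac{2R(K+\gamma)+K^2}{2\gamma}.
$$

## III. STABILITY ANALYSIS WITH THE SATURATION CONDITION

**Theorem 1.** *Under Assumptions 1–2 and condition (S), the following are equivalent:*

- *(i) the chain is stable;*
- *(ii) criterion (T) holds;*
- *(iii) the mean demand satisfies*

$$
\alpha<Q_1+Q_2,\qquad\alpha\sigma_1<Q_1,\qquad\alpha\sigma_2<Q_2. \tag{7}
$$

Statement (iii) removes the search for $\theta$, as the next example illustrates.

### A. Numerical example

The infinite-buffer example of [1] has $Q_1=0.6$, $Q_2=0.4$, logit routing $\beta(x)=1/(1+e^{2x_2-x_1})$, and compliance uniform on $[0,\bar c]$. Condition (S) holds with $\sigma_1=1-\bar c/2$ and $\sigma_2=0$. The network is therefore stable exactly when

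$$
\alpha<\min\Big\{1,\ \frac{0.6}{1-\bar c/2}\Big\}.
$$

Throughput reaches the total capacity at mean compliance $0.4$. This explains the leveling off near $0.395$ observed numerically in [1].

### B. Proof of Theorem 1

The two lemmas in this subsection use only Assumptions 1–2.

**(ii) implies (i).** For a width $w>0$, round off the corner of $z_+$ by setting

$$
\phi(z)=\int_0^z\min\{1,y_+/w\}\,dy .
$$

Then $(z-w)_+\le\phi(z)\le z_+$. The derivative $\phi'$ equals $0$ for $z\le0$, equals $1$ for $z\ge w$, and is $1/w$-Lipschitz. Hence

$$
\phi(z+y)-\phi(z)\le\phi'(z)\,y+\frac{y^2}{2w}. \tag{8}
$$

**Lemma 2.** *Suppose that $g_1(\theta),g_2(\theta)<-2\varepsilon<0$. The chain is stable if some $w>0$ satisfies*

$$
hB^2\le\varepsilon w\qquad\text{and}\qquad\alpha\sigma_i(\theta_j+w+b)-Q_i<-2\varepsilon\quad(i=1,2). \tag{9}
$$

*Proof.* By (9), we can choose $M\ge|\theta|+w+b$ so large that

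$$
\alpha s_i(M-b,\ \theta_j+w+b)-f_i(M-b)\le-2\varepsilon\quad(i=1,2). \tag{10}
$$

Let

$$
L(t)=\phi(X_1(t)-\theta_1)+\phi(X_2(t)-\theta_2).
$$

Then $|X|-|\theta|-2w\le L\le|X|$ and $|\Delta L|\le2b$.

Suppose that $L(t)\ge2M$. Some link $i$ then has $X_i(t)\ge M$, so $\phi'(X_i(t)-\theta_i)=1$. With $\kappa=\phi'(X_j(t)-\theta_j)\in[0,1]$, inequality (8) gives

$$
\mathbb E_t[\Delta L]\le h\big[(1-\kappa)\,d_i+\kappa\,(d_1+d_2)\big]+\frac{b^2}{w}. \tag{11}
$$

If $\kappa<1$, then $X_j(t)<\theta_j+w$, so $d_i\le-2\varepsilon$ by (6a) and (10). If $\kappa>0$, then $X(t)\ge\theta$ componentwise, so $d_1+d_2\le g_1(\theta)+g_2(\theta)\le-2\varepsilon$ by (5).

Thus the bracket in (11) is at most $-2\varepsilon$. Since $b^2/w\le h\varepsilon$, we get $\mathbb E_t[\Delta L]\le-h\varepsilon$. Lemma 1 now gives (2), with a constant independent of the initial state. ∎

Given (T), choose $\varepsilon$ as in Lemma 2. Under (S), the second condition in (9) holds for every $w$, because $\alpha\sigma_i-Q_i\le g_i(\theta)$. Taking $w$ large satisfies the first condition and proves (i).

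**(i) implies (iii).** If $\alpha\ge Q_1+Q_2$, then $\mathbb E|X(t)|$ is non-decreasing for $t\ge1$, by (5). If $\alpha\sigma_i\ge Q_i$, then $\mathbb EX_i(t)$ is non-decreasing for $t\ge1$, by (6b) with $v=0$. In either case, starting from $X(0)=(n,n)$ gives $\mathbb E|X(t)|\ge n-b$ for all $t$. Since $n$ is arbitrary, no $Z$ satisfies (2).

**(iii) implies (ii).** This step is deterministic.

**Lemma 3.** *If $\alpha<Q_1+Q_2$ and (T) fails, then there is a link $i$ such that*

$$
\alpha\sigma_i(v)\ge Q_i\quad\text{whenever}\quad Q_i+f_j(v)>\alpha .
$$

*Proof.* The set $U=\{x\in\mathbb R_{\ge0}^2:f_1(x_1)+f_2(x_2)>\alpha\}$ is connected, since any two of its points are joined to their componentwise maximum by segments in $U$. On $U$ we have $g_1+g_2<0$. So $U$ is the union of its relatively open subsets $\{g_1<0\}$ and $\{g_2<0\}$.

These subsets are disjoint because (T) fails. One of them is therefore empty, that is, $g_i\ge0$ on $U$ for some $i$. Fix $x_j=v$ and let $x_i\to\infty$. ∎

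Under (iii), we have $Q_i+f_j(v)>\alpha$ for large $v$. If (T) failed, Lemma 3 would give $\alpha\sigma_i\ge Q_i$, contradicting (7). This completes the proof of Theorem 1. ∎

## IV. STABILITY ANALYSIS WITHOUT THE SATURATION CONDITION

**Theorem 2.** *Fix any $h>0$.*

- *(a) There is an instance satisfying Assumptions 1–3 in which (T) holds, but $\mathbb EX_1(t)$ grows linearly from every initial state.*
- *(b) Let $\beta$ and $\Gamma^c$ satisfy Assumptions 2 and 3.2 but violate (S). Then there are sending flows and a demand law such that Assumptions 1–3 hold, the chain is stable, and (T) fails.*

**Theorem 3.** *Let Assumptions 1–2 hold, with all data except $h$ fixed.*

- *(a) If (T) holds, the chain is stable for all sufficiently small $h$.*
- *(b) If (T) fails when $\alpha$ is replaced by some $\alpha'\in(0,\alpha)$, the chain is unstable for all sufficiently small $h$.*

Theorems 1 and 2(b) answer our first question. For routing and compliance satisfying Assumptions 2 and 3.2, criterion (T) characterizes stability for all admissible flows and demands if and only if (S) holds.

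For the second question, let $\alpha^*$ be the supremum of the mean demands satisfying (T). At sufficiently small step sizes, Theorem 3 gives stability if $\alpha<\alpha^*$ and instability if $\alpha>\alpha^*$. How small $h$ must be depends on the data. We make no claim at $\alpha=\alpha^*$.

The two parts of Theorem 2 correspond to two gaps in the proof in [1].

- The sufficiency argument uses $\frac12\big((x_1-\theta_1)_++(x_2-\theta_2)_+\big)^2$. In the region $x_1>\theta_1$, $x_2\le\theta_2$, it omits jumps of $X_2$ across $\theta_2$. These can contribute a positive term of order $x_1$, the same order as the negative drift.
- The necessity argument treats only the cases in which one $g_i$ is non-negative everywhere. Without (S), criterion (T) can fail in other ways.

### A. Numerical counterexample: proof of Theorem 2(a)

It suffices to treat $h=1$. For another $h$, use $f_i(u/h)$ and $\beta(x/h)$, so that $X/h$ follows the dynamics below.

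Let $D$ be uniform on $[7,9]$, let $C$ be uniform on $[0,1]$, and take

$$
f_1(u)=f_2(u)=\min\{u,\,4.1\},\qquad\beta(x)=\min\{1,\,(10-2x_2)_+\}.
$$

Thus $\alpha=8$ and $m=1/2$. Also $\beta=1$ for $x_2\le4.5$, and $\beta=0$ for $x_2\ge5$.

Assumptions 1, 2, 3.1 and 3.2 are immediate. For 3.3, take $c=1/2$ and $d=8$. Then $q_2\le4$, so $X_2$ falls to at most $4.1$ in finite time and equals $4$ afterwards. From then on $q_1=4$, and $X_1$ reaches $4$ in the same way.

Criterion (T) holds at $\theta=(4.5,4.5)$, where $g_1=g_2=-0.1$.

Write $\beta_t=\beta(X(t))$. We claim that

$$
\beta_t+\mathbb E_t[\beta_{t+1}]\le\frac{13}{7}\qquad(t\ge1). \tag{12}
$$

This is clear if $\beta_t\le6/7$. Otherwise $X_2(t+1)\ge q_2(t)\ge6C(t)$, so $\beta_{t+1}=0$ whenever $C(t)\ge5/6$. The left side of (12) is then at most $1+5/6<13/7$.

Since $\mathbb E_t[q_1(t)]=8-4\beta_t$ and $f_1\le4.1$, inequality (12) gives

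$$
\mathbb E[X_1(t+2)-X_1(t)]\ge16-4\cdot\frac{13}{7}-8.2>\frac13\qquad(t\ge1).
$$

Hence $\mathbb EX_1(t)$ grows linearly. ∎

This routing and compliance model violates (S), so it also supplies a concrete instance of part (b).

### B. Proof of Theorem 2(b)

We let demand arrive in rare bursts, so that most bursts find one link empty.

Choose $i$ with $\sigma_i$ non-constant, and then $v_0$ and $\rho$ with $\sigma_i(0)<\rho<\sigma_i(v_0)$. Note that $v_0>0$ and $0<\rho<1$. Set

$$
\eta=\frac{\rho-\sigma_i(0)}4,\qquad\alpha=\frac{v_0}{h(1-\rho)},\qquad Q_i=\rho\alpha,\qquad Q_j=\frac{2\alpha}{\eta}.
$$

Take $f_k(u)=\min\{u/h,Q_k\}$ for $k=1,2$. Let $D(t)=(\alpha/\eta)I(t)$, where the $I(t)$ are independent Bernoulli variables with mean $\eta$. Assumptions 1 and 3.1 hold. Assumption 3.3 holds with $d=0$, since both links then empty.

*Criterion (T) fails.* If $\theta$ satisfied (T), adding its two inequalities would give

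$$
\theta_j/h\ge f_j(\theta_j)>\alpha-Q_i=v_0/h .
$$

Then $\theta_j>v_0$, so $g_i(\theta)\ge\alpha\sigma_i(v_0)-Q_i>0$, a contradiction.

*The chain is stable.* We have

$$
X_j(t+1)=(X_j(t)-hQ_j)_++hq_j(t),\qquad q_j(t)\le D(t)\le Q_j/2 .
$$

So $X_j$ enters $[0,hQ_j]$ by a deterministic time depending on the initial state, and stays there. Consequently, for some deterministic $t_0\ge2$ and all $t\ge t_0$,

$$
X_j(t)\le hD(t-1),\qquad X_j(t-1)\le hD(t-2). \tag{13}
$$

Choose $u\ge hQ_i$ with $s_i(u,0)\le\sigma_i(0)+\eta=\rho-3\eta$. Suppose that $t\ge t_0$ and $X_i(t)\ge u+b$. If $I(t-1)=I(t-2)=0$, then (13) and (6a) give $d_i(t)\le-3\eta\alpha$. Otherwise we use $d_i(t)\le\alpha-Q_i\le(1-3\eta)\alpha$. In both cases,

$$
d_i(t)\le\alpha\big(I(t-1)+I(t-2)-3\eta\big).
$$

To cancel the indicators, put

$$
L(t)=X_i(t)+h\alpha\big(2I(t-1)+I(t-2)\big).
$$

This process has bounded increments. Whenever $t\ge t_0$ and $L(t)\ge u+b+3h\alpha$,

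$$
\mathbb E_t[\Delta L]=hd_i(t)+h\alpha\big(2\eta-I(t-1)-I(t-2)\big)\le-h\alpha\eta .
$$

Lemma 1 bounds the long-run average of $\mathbb EX_i$, and (13) bounds that of $\mathbb EX_j$. Neither bound depends on the initial state, so (2) holds. ∎

### C. Proof of Theorem 3

**(a)** Choose $\varepsilon>0$ with $g_1(\theta),g_2(\theta)<-2\varepsilon$. By continuity, some $w>0$ satisfies

$$
\alpha s_i(\theta_i,\theta_j+2w)-f_i(\theta_i)<-2\varepsilon\quad(i=1,2).
$$

If $h$ is so small that $b\le w$ and $hB^2\le\varepsilon w$, then (9) follows by monotonicity. Lemma 2 gives stability.

**(b)** We may assume that $\alpha<Q_1+Q_2$ and $Q_1,Q_2>0$. Otherwise $\mathbb E|X(t)|$ or some $\mathbb EX_i(t)$ is non-decreasing for $t\ge1$, and instability follows as in Section III-B.

Lemma 3, applied with $\alpha'$, gives a link $i$ such that $\alpha'\sigma_i(v)\ge Q_i$ whenever $Q_i+f_j(v)>\alpha'$. All large $v$ qualify and $\sigma_i\le1$, so $Q_i\le\alpha'$. Hence $\{v\ge0:Q_i+f_j(v)\le\alpha'\}$ is a compact interval $[0,v_0]$.

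Put $\varepsilon=Q_i(\alpha-\alpha')/(2\alpha')$, so that $0<\varepsilon<\alpha-\alpha'$. By the choice of $i$ and the continuity of $f_j$, there is $w>0$ with

$$
\alpha\sigma_i(v)-Q_i\ge\varepsilon\ \ \text{for all }v>v_0,\qquad\alpha-Q_i-f_j(v_0+2w)\ge\varepsilon . \tag{14}
$$

Take $h$ so small that $b\le w$ and $hB^2\le\varepsilon w$, and define

$$
W(t)=|X(t)|-\phi(X_j(t)-v_0-w).
$$

With $\kappa=\phi'(X_j(t)-v_0-w)$, inequality (8) gives

$$
\mathbb E_t[\Delta W]\ge h\big[\kappa\,d_i+(1-\kappa)(d_1+d_2)\big]-\frac{b^2}{2w}.
$$

If $\kappa>0$, then $X_j>v_0$ at times $t-1$ and $t$, so $d_i\ge\varepsilon$ by (6b) and (14). If $\kappa<1$, then $X_j(t)<v_0+2w$, so $d_1+d_2\ge\varepsilon$ by (5) and (14).

Thus $\mathbb E_t[\Delta W]\ge h\varepsilon/2$ for all $t\ge1$. Since $|X|\ge W$, the expected total density grows linearly. ∎

## V. CONCLUDING REMARKS

The criterion of [1] is false in its stated generality. Among continuous monotone routing and compliance models, (S) describes exactly those for which it is valid for all flows and demands.

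The proof shows the reason. Smoothing the Lyapunov function over a width $w$ costs $h^2B^2/w$ per step, against a gain of order $h$. Condition (S) allows $w$ to be large, while a small step size allows it to be small.

We have not given an exact criterion at a fixed step size when (S) fails. The results of [9] suggest that one should involve the stationary law of the uncongested link. The finite-buffer theorems of [1] are not examined here.

## APPENDIX

### A. Proof of Lemma 1

Expand the square, and consider $L(t)\ge R$ and $L(t)<R$ separately. This gives

$$
\mathbb E_t[L(t+1)^2]-L(t)^2\le2L(t)\,\mathbb E_t[\Delta L(t)]+K^2\le-2\gamma L(t)+2R(K+\gamma)+K^2 .
$$

Taking expectations and summing,

$$
2\gamma\sum_{\tau=t_0}^t\mathbb EL(\tau)\le\mathbb E[L(t_0)^2]+(t-t_0+1)\big(2R(K+\gamma)+K^2\big).
$$

Divide by $2\gamma t$ and let $t\to\infty$. ∎
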